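# Straightening Count Flows: A Tail Threshold for I.I.D. Sources and Bounded Targets

Claude

*Autonomous unpublished manuscript*

## Abstract

Flow models for counts move mass by unit births and deaths, and their flow maps are cheap to sample when the finite-time transitions nearly factorize. For continuous data, a suitable coupling of source and target straightens the flow. We ask whether this is possible for the signed-binomial bridge with i.i.d. source coordinates, and find a threshold at tail index one.

For every $\alpha\in(0,1)$ and count bound $N$, we construct one source law with tail of order $m^{-\alpha}$ such that, in all large dimensions $d$, every target on $\{0,\dots,N\}^d$ has a straightening coupling. Until only $O(\log^3 d)$ coordinates are unfinished on average, the exact flow map is within $O(d^{-2})$ in mean total variation of a single product of Binomial death kernels. In contrast, for every source law with finite mean, there is a binary target that no coupling straightens. Reproducing the joint law of the exact flow over $L$ steps, up to a time near one, with $J$-component mixtures of arbitrary product kernels then requires $L(1+\log J)=\Omega(d)$. The first result is an existence theorem, and the second concerns transitions rather than the terminal law alone.

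## 1 Introduction

Count-FM (Wei and Pearson, 2026) transports one count distribution to another by a birth–death process whose marginals follow a binomial interpolation (see also Gozlan et al., 2014). Count Flow Map (Wei, 2026) learns the finite-time transitions of this process by self-distillation (Boffi et al., 2025) and represents each one as a small mixture of product kernels. Its consistency conditions identify the exact transition family, which is fixed once the source and the coupling are chosen. Whether some choice makes that family simple enough to represent was left open.

For continuous data the corresponding question has a classical answer. Given an absolutely continuous source and finite second moments, optimal transport paths do not cross (Brenier, 1991; McCann, 1997). The current state then determines the endpoint, and one velocity evaluation gives the whole flow map. This motivates rectified flow (Liu et al., 2023), while Tsimpos et al. (2026) study what remains possible with independent endpoints. For counts, the bridge stays random even when both endpoints are fixed, so the geometric argument does not apply.

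Existing results for discrete data concern categorical models. ReDi (Yoo et al., 2025) changes the coupling to reduce factorization error, but does not determine how small that error can be. The closest positive result is that of Yoo et al. (2026), who remove factorization error by encoding the output in infinitely many mask states kept separate from the data. Lower bounds are known for factorized samplers along specified diffusions (Hayakawa et al., 2025; Dmitriev et al., 2026), and for a single mixture approximating a parity distribution (Ahmed et al., 2026). These bounds do not optimize over couplings.

We show that the answer for counts depends on the tail of the source. Our contributions are the following.

- For each tail index $\alpha<1$ and count bound $N$, we give one i.i.d. source that admits a straightening coupling to every target on $\{0,\dots,N\}^d$, for large $d$ and up to a time when polylogarithmically many coordinates remain. It needs no auxiliary states, and the target may have arbitrary dependence.
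- For every i.i.d. source with finite mean, we give a binary target for which accurate transitions require $L(1+\log J)=\Omega(d)$ under every coupling.
- We deduce that, for this target, neither optimal transport nor exact rectification can make the explicit error bound of Count Flow Map informative at a fixed budget as $d$ grows.

## 2 Method

This section defines the exact flow map and states the two theorems. They are proved in Appendices A and B.

### 2.1 Exact flow map and transition error

Let $p_0=\nu^{\otimes d}$, let $p_1$ have bounded support in $\mathbb N_0^d$, and draw $(X_0,Y)$ from a coupling $\pi$ of the two. In the signed-binomial bridge $(X_t)$, coordinate $i$ makes $|Y_i-X_{0,i}|$ unit jumps toward $Y_i$ at independent uniform times. Write $p_t$ for the law of $X_t$, and put $\theta=1-t$ throughout. Count-FM learns the rates

$$
\lambda_i^\star(x,t)=\frac{\mathbb E[(Y_i-x_i)_+\mid X_t=x]}{\theta},\qquad
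\mu_i^\star(x,t)=\frac{\mathbb E[(x_i-Y_i)_+\mid X_t=x]}{\theta}.
$$

Let $X^\star$ be the Markov process with these rates and initial law $p_0$. Its transition family $K^\star_{s,t}$ is the *exact flow map*.

Each trajectory stays in a finite box, so $X^\star$ is nonexplosive on $[0,1)$. Uniqueness for the forward equation (Feinberg et al., 2014) gives $X_t^\star\sim p_t$. Hence $X$ and $X^\star$ also have the same *flux*, the expected number of jumps along each edge per unit time. In both settings below $X^\star$ makes finitely many jumps, so it extends to $t=1$.

A kernel $K$ is a *$J$-mixture* if each $K(\cdot\mid x)$ is a mixture of at most $J$ product distributions. Weights and components may depend arbitrarily on $x$. This class contains the Poisson–Binomial mixtures of Wei (2026).

Given a partition $0=t_0<\dots<t_L=\tau$ and kernels $K_0,\dots,K_{L-1}$, the *transition error* $\mathcal E$ is the total variation distance between the law of $(X^\star_{t_0},\dots,X^\star_{t_L})$ and that of the chain generated from $p_0$ by these kernels. It satisfies

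$$
\mathcal E\le\sum_k\mathbb E_{x\sim p_{t_k}}D_{\rm TV}\big(K^\star_{t_k,t_{k+1}}(\cdot\mid x),K_k(\cdot\mid x)\big).
$$

### 2.2 Straightening with a heavy-tailed source

Suppose every source count is at least $N$ and the target lies in $\{0,\dots,N\}^d$, so that only deaths occur. Let $T_s(x)$ be $x-(1-s)\mu^\star(x,s)$ rounded to the nearest integer vector. Define the product kernel $\widehat K_{s,t}$ by the independent updates

$$
x_i\longmapsto x_i-\operatorname{Binomial}\Big(x_i-T_{s,i}(x),\ \frac{t-s}{1-s}\Big).
$$

This differs from the death step of Wei (2026) in using $x_i-T_{s,i}(x)$ trials instead of $x_i$.

**Theorem 1 (Straightening).** *Let $\alpha\in(0,1)$ and $N\ge1$. There are a law $\nu$ on $\{N,N+1,\dots\}$ with $\nu((m,\infty))\asymp m^{-\alpha}$ and constants $C,d_0$ with the following property. For $d\ge d_0$, put $\tau_d=1-(d^{-1}\log^3d)^{1/\alpha}$. Every distribution $p_1$ on $\{0,\dots,N\}^d$ has a coupling with $\nu^{\otimes d}$ such that:*

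*(a) $\mathbb P(T_s(X_s)\ne Y)\le Cd^{-2}$ for every $s\le\tau_d$.*

*(b) The path laws of $X$ and $X^\star$ on $[0,\tau_d]$ are within $Cd^{-2}$ in total variation, and for all $s\le t\le\tau_d$,*
$$
\mathbb E_{x\sim p_s}D_{\rm TV}\big(K^\star_{s,t}(\cdot\mid x),\widehat K_{s,t}(\cdot\mid x)\big)\le Cd^{-2}.
$$

*(c) The expected number of coordinates in which $X_{\tau_d}$ and $Y$ differ is at most $C\log^3d$. On the whole interval $[0,1]$, one step of some $J$-mixture with $\log J\le C\log^5d$ has $\mathcal E\le C/\log d$.*

Thus one evaluation of the exact local rates gives an accurate flow map for any interval in $[0,\tau_d]$, with no mixture and no distillation. By (a), the one-step output $T_0(X_0)$ is also within $Cd^{-2}$ of $p_1$ in total variation.

The coupling stores a random hash of $Y$ in the positions and sizes of the large source counts, with the most significant information in the largest counts. Near the endpoint, about $d\theta^\alpha$ large counts remain visible, while ordinary counts contribute about $d\theta$ unfinished jumps. The first quantity dominates when $\alpha<1$. The proof uses random binning (Slepian and Wolf, 1973; Cover, 1975), with the added difficulty that the counts carrying the hash also corrupt the data from which it must be read.

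### 2.3 Lower bound for finite-mean sources

**Theorem 2 (Obstruction for every coupling).** *Let $\nu$ be any law on $\mathbb N_0$ with finite mean, and let $\delta>0$. There are integers $0<m<B$ such that the following holds for all large multiples $d$ of $B$. Let $p_1$ consist of $d/B$ independent blocks, each uniform on the vectors in $\{0,1\}^B$ with sum $m$. For every coupling of $\nu^{\otimes d}$ and $p_1$, every $\tau\in[1-B^{-7},1]$, every partition of $[0,\tau]$ into $L$ steps, and all $J$-mixture kernels,*

$$
L(1+\log J)\le B^{-10}d\quad\Longrightarrow\quad\mathcal E\ge1-\delta .
$$

The proof shows that, under any coupling, linearly many blocks reach their last jump with its location still uncertain. A product component must either commit to a location or produce too many blocks with the wrong sum, and $J^L$ sequences of commitments are too few.

Together, the theorems place the threshold at tail index one. Some source of every index below one works for all targets with a given count bound, and no source with finite mean works for all binary targets.

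## 3 Applications

**Optimal transport and rectification.** Uniform, Poisson and negative binomial sources all have finite mean. Theorem 2 covers independent pairing, optimal transport for any cost, and every iterate of exact rectification, since each is a coupling of the same marginals. It also allows arbitrary one-coordinate laws in place of Poisson births and Binomial deaths.

**Terminal error bound.** The explicit bound of Wei (2026) contains a generator term and a map term. Under its assumptions, the generator term bounds the distance between the path laws of $X^\star$ and the learned jump process. The map term bounds the summed worst-case errors of the learned kernels relative to that process. Their sum is therefore at least $\mathcal E$. In the setting of Theorem 2 it is at least $1-\delta$ unless $L(1+\log J)>B^{-10}d$, however the network is trained.

## 4 Conclusion

We located a tail threshold for straightening count flows from i.i.d. sources to bounded targets. The results have several limitations. First, the coupling in Theorem 1 is a random code with very large constants, and we do not show that a small network can learn its rates. Second, the source depends on $N$, and unbounded targets are not covered. Third, infinite-mean sources of tail index exactly one remain open. Finally, Theorem 2 does not exclude samplers that reach the correct terminal law through different transitions. It constrains methods that aim at the exact flow map, as compositional self-distillation does.

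## Appendix A Proof of Theorem 1

In A.1–A.3, the constants $c,C,C_*$ depend only on $\alpha$ and $N$, and not on the following parameters. We choose, in order, $C_2$ large, $C_1$ large, $\eta\le e^{-8}$ small, an integer $\ell_0$ large, $\theta_1$ small, and an integer $G\ge N$ large. Each choice depends only on $\alpha$, $N$ and earlier choices. Finally $d$ is taken large. We repeatedly use $\sum_{i\le r}\binom di\le(ed/r)^r$ for $0<r\le d$.

### A.1 Source and coupling

**Source.** Each coordinate has an independent level $\Lambda$ with

$$
\mathbb P(\Lambda=0)=1-2\eta,\qquad
\mathbb P(\Lambda=v)=\frac{\eta}{\ell_0}\quad(1\le v\le\ell_0),
$$
$$
\mathbb P(\Lambda>\ell)=q_\ell:=\eta\,2^{-\alpha(\ell-\ell_0)}\quad(\ell\ge\ell_0).
$$

Its count is $N$ if $\Lambda=0$ and $G2^\Lambda$ otherwise. This defines $\nu$, which has the stated tail. Put $h_\ell=q_\ell\log(1/q_\ell)$, so that $h_\ell/2\le h_{\ell+1}\le h_\ell$.

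The *key of depth $\ell\ge0$* is the vector $(\Lambda_i\mathbf 1\{\Lambda_i>\ell\})_{i\le d}$, and $S_\ell$ is its support. Keys define nested partitions of the source vectors into finite sets, and any two vectors share a key at some depth. We can therefore enumerate the source vectors so that those sharing a key are consecutive.

Generate $X_0$ from a uniform $Z\in[0,1)$ by the inverse distribution function for this enumeration. Each key then corresponds to an interval, its *cell*, whose length is the probability of the key.

**Coupling.** Let $\zeta=d^{-2-3/\alpha}$. Give the atoms $y$ of $p_1$ independent uniform labels $U_y\in[0,1)$, and set

$$
z_y=\zeta U_y+(1-\zeta)\sum_{y':\,U_{y'}<U_y}p_1(y'),\qquad I_y=[z_y,\ z_y+(1-\zeta)p_1(y)).
$$

These intervals are disjoint and leave gaps of total length $\zeta$ in $[0,1)$. Set $Y=y$ if $Z\in I_y$, and draw $Y\sim p_1$ independently if $Z$ lies in a gap. For almost every $U$ this is a coupling of $p_0$ and $p_1$.

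In A.1–A.3, $\mathbb P$ includes the average over $U$. We write $\mathbb P_0$ for the law under which $Z$ and $Y\sim p_1$ are independent.

**Lemma 1 (Random placement).**

*(i) For any event $E$ determined by $(Z,Y,X_t)$, we have $\mathbb P(E,\ Z\in I_Y)\le\zeta^{-1}\mathbb P_0(E)$.*

*(ii) Let $\mathcal L(y,x)$ be a list, not depending on $U$, of pairs $(y',\mathcal C)$, where $y'\ne y$ is an atom and $\mathcal C$ is a cell. The probability that $Z\in I_Y$ and $I_{y'}$ meets $\mathcal C$ for some pair in $\mathcal L(Y,X_t)$ is at most $2\zeta^{-2}$ times the weight of the list, defined as*
$$
\mathbb E_0\sum_{(y',\mathcal C)\in\mathcal L(Y,X_t)}\big(p_1(y')+|\mathcal C|\big).
$$

*Proof.* Given the other labels, $z_y$ increases in $U_y$ with slope at least $\zeta$. Its density is thus at most $\zeta^{-1}$, and $\mathbb P(z\in I_y)\le\zeta^{-1}p_1(y)$ for each $z$.

The same argument on each of the regions $U_y<U_{y'}$ and $U_y>U_{y'}$ bounds the density of $(z_y,z_{y'})$ by $2\zeta^{-2}$. Hence
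$$
\mathbb P(z\in I_y,\ I_{y'}\cap\mathcal C\neq\emptyset)\le2\zeta^{-2}p_1(y)\big(p_1(y')+|\mathcal C|\big).
$$
Given $(Z,Y)$, the law of $X_t$ does not depend on $U$. Integrate over $z$, sum over $y$, and use a union bound for (ii). ∎

### A.2 Estimates under the independent coupling

Fix $t\le\tau_d$. Call a property *typical* if it fails with $\mathbb P_0$-probability $O(\zeta^4)$, uniformly in $t$, $p_1$ and the value of $Y$. A failure probability $e^{-c\log^2d}$ is small enough. Given $Y$, the pairs $(\Lambda_i,X_{t,i})$ are independent under $\mathbb P_0$, with
$$
X_{t,i}=Y_i+\operatorname{Binomial}(X_{0,i}-Y_i,\theta).
$$
Call a depth $\ell\ge\ell_0$ *admissible* if $dh_\ell\ge c\log^3d$ for a sufficiently small fixed $c$. This implies $dq_\ell\ge c\log^2d$.

**Lemma 2 (Cell lengths).** *Typically the depth-$0$ cell of $Z$ has length at most $(N+1)^{-8d}$. At an admissible depth $\ell$, its length typically lies between $e^{-C_*dh_\ell}$ and $e^{-dh_\ell/2}$.*

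*Proof.* By Chernoff's inequality, typically at least $\eta d/2$ levels lie in $[1,\ell_0]$. This gives the bound $\ell_0^{-\eta d/2}$, which suffices for large $\ell_0$. Likewise $|S_\ell|\ge dq_\ell/2$ is typical, which gives the upper bound at depth $\ell$. The exact length is
$$
(1-q_\ell)^{d-|S_\ell|}\prod_{i\in S_\ell}q_\ell(2^\alpha-1)2^{-\alpha(\Lambda_i-\ell)}.
$$
Since $\mathbb E\,2^{\alpha(\Lambda-\ell)_+/2}\le1+Cq_\ell$, typically $|S_\ell|\le\sum_i(\Lambda_i-\ell)_+\le Cdq_\ell$. The lower bound follows. ∎

For $\theta<\theta_1$, let $j$ be the least integer $j\ge\ell_0$ with $\theta G2^j\ge8N$, and put

$$
u=q_j,\qquad n=ud,\qquad\omega=\log(1/u).
$$

If $j>\ell_0$, then $\theta G2^j<16N$. For large $G$ this gives $u\ge\min(\eta,\theta^\alpha)$ in all cases. Hence $n\ge\log^3d$, and $N\theta\le u/32$ when $\theta_1$ is small. Define the unfinished and the visible coordinates by
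$$
D=\{i:X_{t,i}\ne Y_i\},\qquad V=\{i:X_{t,i}>N\}\subseteq D .
$$

**Lemma 3 (Late times).** *Let $\theta<\theta_1$. Then $\mathbb P_0(i\in D\mid Y)\le Cu$. There is an integer $a=a(\alpha,N)\ge1$ such that, with $j'=\max(\ell_0,j-a)$ and any given admissible $\ell\ge j$, typically*
$$
|D|\le Cn,\qquad|D\setminus(V\cup S_{j'})|\le n/8,\qquad|V\cap S_\ell|\ge dq_\ell/4 .
$$

*Proof.* Level $0$ contributes at most $N\theta\le u/32$ to $\mathbb P_0(i\in D\mid Y)$. Because $\alpha<1$, the sequence $2^vq_v$ grows geometrically. So for $j>\ell_0$ and $\ell_0\le v\le j$,
$$
\mathbb P_0(1\le\Lambda_i\le v,\ i\in D\mid Y)\le C\theta G2^vq_v\le C2^{-(1-\alpha)(j-v)}u. \tag{1}
$$
Taking $v=j$ and adding $\mathbb P(\Lambda>j)=u$ proves the first claim when $j>\ell_0$. When $j=\ell_0$, use $\mathbb P(\Lambda>0)=2u$.

Next, $i\in D\setminus(V\cup S_{j'})$ has probability at most $u/16$. If $j-a\ge\ell_0$, this follows from (1) for large $a$. Otherwise $j'=\ell_0$ and $u\ge2^{-a}\eta$. A coordinate of level $v\ge1$ lies in $D\setminus V$ with probability at most $C\min\{\theta G2^v,(\theta G2^v)^{-1}\}$, by the inequalities of Markov and Chebyshev. Levels $1,\dots,\ell_0$ therefore contribute at most $C\eta/\ell_0\le u/32$.

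Finally, if $\Lambda_i>\ell\ge j$, the Binomial variable has mean at least $8N$, so $i\in V$ with probability at least $1/2$. Chernoff's inequality now gives the three typical bounds. ∎

To read a key of depth $\ell$, put $w=\theta G2^\ell$. Read a count $x$ as $0$ if $x\le4w/3$, and as $v>\ell$ if $\frac23\theta G2^v<x\le\frac43\theta G2^v$.

**Lemma 4 (Reading a key).** *If $w\ge C$, then for every coordinate*
$$
\mathbb E_0\big[2^{1+(\Lambda_i-\ell)_+}\mathbf 1\{i\text{ is misread}\}\mid Y\big]\le4(t/2)^{cw}.
$$

*Proof.* Condition on $\Lambda_i$ and put $w'=w2^{(\Lambda_i-\ell)_+}$. For $w\ge12N$, a misreading requires a Binomial variable of mean at most $w'$ to deviate by at least $w'/4$. This has probability at most $2e^{-cw'}$.

If $t\le1/64$, reading too high is impossible. Reading too low requires at least a third of the initial count $M\ge w'$ to have died, which has probability at most $2^Mt^{M/3}\le(t/2)^{M/12}$.

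So for every $t$ the conditional probability is at most $2(t/2)^{cw'}$. To finish, use $2^vx^{2^v}\le x$ for $0\le x\le1/2$ and integers $v\ge0$. ∎

### A.3 Recovery of the endpoint

Let $e_t(U)$ be the least probability of error in estimating $Y$ from $X_t$, for fixed $U$.

**Proposition 1.** *For every $t\le\tau_d$, $\mathbb E\,e_t(U)\le5\zeta$.*

*Proof.* Let $(Z',Y')$ be a conditionally independent copy of $(Z,Y)$ given $(U,X_t)$. Then $\mathbb E\,e_t\le\mathbb P(Y'\ne Y)$. By exchangeability, this is at most twice the probability that
$$
Y'\ne Y\quad\text{and}\quad\#\{i:Y'_i>Y_i\}\ge\#\{i:Y'_i<Y_i\}. \tag{2}
$$
At a cost of $2\zeta$, assume $Z\in I_Y$ and $Z'\in I_{Y'}$.

For $H=2^i\log^3d\le4d\log(N+1)$ with $i\ge0$, let $F_H$ contain the atoms with $H/2<\log(1/p_1(y))\le H$. For $i=0$ omit the lower constraint. These $O(\log d)$ classes miss mass at most $(N+1)^{-d}$. It suffices to bound the remaining probability of (2) with $Y'\in F_H$ by $O(\zeta^2)$.

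By Lemma 1(i), we may assume a bounded number of typical properties for both $(Z,Y,X_t)$ and $(Z',Y',X_t)$. By Lemma 1(ii), it is then enough to place $Y'$ and a cell of $Z'$ in a list of weight $O(\zeta^4)$. All lists below are restricted to $y'\in F_H\setminus\{Y\}$. We write $D(y')=\{i:X_{t,i}\ne y_i'\}$, which always contains $V$.

**Case 1: $\theta\ge\theta_1$, or $\theta<\theta_1$ and $H\le C_1n$.** This case includes the first class. Put $\beta=H/d$ and $b=\min(\beta,1)$. Let $\ell$ be the largest integer $\ell\ge\ell_0$ with $h_\ell\ge4\beta$, or $\ell=0$ if there is none. By Lemma 2, typical cells of this depth have length at most $e^{-2H}$.

For any constant $A'=A'(\alpha,N)$, our choice of parameters ensures
$$
w=\theta G2^\ell\ge A'\big(1+\log(1/b)\big). \tag{3}
$$
To see this, note that if $\ell\ge\ell_0$, maximality gives $\beta>h_\ell/8\ge q_\ell$, so $1+\log(1/b)\le2\log(1/q_\ell)$. If $\ell=0$, then $b\ge\eta$. For $\theta\ge\theta_1$, inequality (3) therefore holds once $G$ is large. Otherwise $4\beta\le4C_1u\le h_{\ell_0}$ for small $\eta$, so $\ell\ge\ell_0$ and
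$$
w\ge2^{\ell-j}=\Big(\frac{u}{q_\ell}\Big)^{1/\alpha}\ge\Big(\frac{\log(1/q_\ell)}{8C_1}\Big)^{1/\alpha}\ge2A'\log(1/q_\ell).
$$
The last step uses $\alpha<1$ and small $\eta$.

Let $\rho=c_1t^Nb^2$, where $c_1\le1/12$ is small in terms of $N$, and let $A=18+24/\alpha$. Choose $A'$ so that (3) makes the bound in Lemma 4 at most $\rho^A$.

*Suppose $\rho<d^{-1/2}$.* The whole key is typically read correctly, since $d\rho^A\le\zeta^4$. Then $Z$ and $Z'$ share a cell. Thus $Z$ is within $e^{-2H}$ of an endpoint of one of the at most $e^H$ intervals $I_{y'}$ with $y'\in F_H$. Since $Z$ is independent of $U$, this has probability at most $4e^{-H}$, and no list is needed.

*Suppose $\rho\ge d^{-1/2}$.* Then $F_H$ is not the first class. Given $X_{t,i}$, assign mass $1-\rho^2$ to the value read, and mass $\rho^22^{-1-(v-\ell)_+}$ to each other possible key value $v$. These masses sum to at most one.

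By Lemma 4, the reciprocal mass of the true value has mean at most $1+3\rho^2$. Markov's inequality shows that the product of the masses of the true key is at least $e^{-\rho d/2}$, except with probability $e^{-\rho d/4}$. At most $e^{\rho d/2}$ keys meet this threshold.

List those of their cells that have length at most $e^{-2H}$, paired with the atoms $y'\le X_t$ that satisfy (2) in place of $Y'$. Level $0$ alone gives $\mathbb P_0(X_{t,i}=Y_i\mid Y)\ge t^N/2$. Hence an atom satisfying (2) at Hamming distance $r$ from $Y$ obeys $y'\le X_t$ with probability at most $e^{-t^Nr/4}$.

For $r\ge4c_1b^2d$ this is at most $e^{-\rho d}$. For small $c_1$, at most $e^{H/4}$ atoms lie closer, and their total mass is at most $e^{-H/4}\le e^{-\rho d}$. Since $|\mathcal C|\le p_1(y')$, the list has weight at most $4e^{-\rho d/2}=O(\zeta^4)$.

In the remaining cases $p_1(y')<e^{-H/2}$, and we list only cells of length at least $e^{-H/2}$. The weight is then at most twice the expected sum of the listed cell lengths.

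**Case 2: $\theta<\theta_1$, $H>C_1n$ and $H>C_2n\omega$.** Use the depth $j'$ of Lemma 3, and put $q=q_{j'}\le2^au$. Since $dh_{j'}\le2^an\omega$, typical cells are long enough when $C_2$ is large. List the pairs whose key support $S$ satisfies
$$
|D(y')|\le Cn,\qquad|V\cap S|\ge n/4,\qquad|D(y')\setminus(V\cup S)|\le n/8 .
$$
These conditions are typical by Lemma 3, because $S_{j'}\supseteq S_j$.

Summing cell lengths amounts to drawing $S$ with independent inclusion probability $q$. Take a union bound over a subset of $V$ of size $\lceil n/4\rceil$ contained in $S$, the parts of $D(y')\setminus V$ inside and outside $S$, and the values of $y'$ on $D(y')$. The sum of lengths is at most
$$
2^{Cn}q^{n/4}\cdot(1+q)^d\cdot(8e/u)^{n/8}\cdot(N+1)^{Cn}\le e^{Cn-n\omega/8}\le e^{-n}
$$
for small $\eta$. This is $O(\zeta^4)$.

**Case 3: $\theta<\theta_1$ and $C_1n<H\le C_2n\omega$.** We use the halving argument from mistake-bound learning (Littlestone, 1988). Predict $y_i$ by its most likely value under $p_1$ given $y_1,\dots,y_{i-1}$, and let $M(y)$ be the set of mistakes. Each mistake has conditional probability at most $1/2$, so $|M(y)|\le2H$ on $F_H$.

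For $Y\in F_H$, Lemma 3 bounds the conditional mean of $|D\cap M(Y)|$ by $CuH$, which is at most $n/(2\omega)$ for small $\eta$. Since $n/\omega\ge\log^2d$, we may assume that $y'=Y'$ satisfies
$$
|D(y')|\le Cn,\qquad|D(y')\cap M(y')|\le n/\omega. \tag{4}
$$

We count the atoms satisfying (4) for given $X_t$. Scan the coordinates in order, and flag $i$ when $X_{t,i}$ differs from the prediction based on $y'_1,\dots,y'_{i-1}$. Every flag lies in $D(y')\cup M(y')$, so there are at most $2H+Cn$ flags. Every element of $D(y')\setminus M(y')$ is flagged.

Hence $y'$ can be reconstructed sequentially from the set $D(y')\cap M(y')$, the ranks of $D(y')\setminus M(y')$ among the flags, and the values on $D(y')$. The number of candidates is at most
$$
\Big(\frac{e\omega}{u}\Big)^{n/\omega}\Big(\frac{e(2H+Cn)}{Cn}\Big)^{Cn}(N+1)^{Cn}\le e^{Cn\log(H/n)}.
$$

Let $\ell\ge j$ be least with $C_*dh_\ell\le H/2$, so that typical cells are long enough. Then $dh_\ell\ge c_2H$ with $c_2=\min\{1/C_2,1/(4C_*)\}$. This follows from $dh_j=n\omega$ if $\ell=j$, and from minimality otherwise. In particular $\ell$ is admissible.

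Pair each candidate with the cells satisfying $|V\cap S_\ell|\ge dq_\ell/4$. Their total length is at most $2^{|V|}e^{-dh_\ell/4}$, and $|V|\le Cn$. The sum of listed lengths is therefore at most
$$
\exp\big(Cn\log(H/n)-c_2H/4\big)\le e^{-n}
$$
for large $C_1$. This completes the three cases. ∎

### A.4 From endpoint recovery to the flow map

Constants may now depend on $\nu$. By Proposition 1, fix $U$ with $\int_0^{\tau_d}e_t\,dt\le5\zeta$. This fixes the coupling. Note that $\mathbb P(Y'\ne Y)\le2e_t$, and that the tail of $\nu$ gives
$$
\mathbb E\min(1,hX_{0,i})\le Ch^\alpha\qquad(0<h\le1). \tag{5}
$$

**Part (a).** Let $h=d^{-3/\alpha}$. Every $s\le\tau_d$ is within $h$ of some $s'$ with $e_{s'}\le5\zeta/h=5d^{-2}$. By (5), $\mathbb P(X_s\ne X_{s'})\le Cd^{-2}$, so $e_s\le Cd^{-2}$.

The vector $T_s(X_s)$ is the rounded posterior mean of $Y$. It equals $Y$ whenever $Y$ has posterior probability above $1-1/(2N)$. By Markov's inequality its error probability is at most $4Ne_s$.

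**Part (b).** Given $Y$, the bridge has death rates $(x_i-Y_i)/\theta$. Start $X$ and $X^\star$ together, and while they agree let them jump together at the smaller of their two rates. They separate before $\tau_d$ with probability at most
$$
\int_0^{\tau_d}\frac{\mathbb E\big\|Y-\mathbb E[Y\mid X_t]\big\|_1}{\theta}\,dt\le\frac{10Nd\zeta}{1-\tau_d}\le Cd^{-2}.
$$
Given $(X_s,Y)$, the bridge transition is $\widehat K_{s,t}$ with $Y$ in place of $T_s(X_s)$. Combining this with (a) proves the kernel bound.

**Part (c).** The first claim is (5) with $h=1-\tau_d$. A coordinate of $X^\star$ that moves after $\tau_d$ either exceeds $N$ at time $\tau_d$ or lowers $\min(X^\star_{t,i},N)$ afterwards. Since $X^\star$ is nonincreasing and has marginals $p_t$, the expected number of such coordinates is at most $C\log^3d$.

By (a), (b) and Markov's inequality, $X_1^\star$ lies within Hamming distance $\log^4d$ of $T_0(X_0^\star)$, except with probability $C/\log d$. This ball contains at most $e^{C\log^5d}$ points of $\{0,\dots,N\}^d$. Moving the remaining mass of $K^\star_{0,1}$ to its center gives the required mixture of point masses. ∎

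## Appendix B Proof of Theorem 2

If $\nu(0)>0$ (the *birth case*), fix a rational $r\in(1-\nu(0),1)$ and put $\gamma=r-1+\nu(0)$. If $\nu(0)=0$ (the *death case*), put $r=\gamma=1/2$. Take $B$ large with $m=rB$ an integer. Constants $C$ depend only on $\nu$ and $r$. The notation $o(1)$ refers to $d\to\infty$ followed by $B\to\infty$, uniformly in the coupling, partition and kernels.

We use the following terms for a block.

- It is *level* if it has exactly $m$ nonzero coordinates.
- In the birth case it is *behind* if it has fewer and *ahead* if it has more. In the death case these two terms are exchanged.
- A *forward jump* is $0\to1$ in the birth case and $1\to0$ in the death case.
- It is *critical* if it is binary and one forward jump from level.
- It is *ambiguous* at $(x,t)$ if it is critical and no value of its target block has probability above $1/2$ given the full state $X_t=x$.

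### B.1 Ambiguity under every coupling

**Lemma 5.** *Uniformly for $\theta\in[B^{-7},B^{-4}]$, the number $A_t$ of ambiguous blocks is at least $\gamma\theta d/4$ with $p_t$-probability $1-o(1)$.*

*Proof.* We first count critical blocks. Given the endpoints, let block $b$ have $n_b$ jumps in total and $s_b$ coordinates that make a forward jump. Since $Y$ has exactly $rd$ ones, the law of large numbers for $X_0$ gives $\sum_bs_b\ge(\gamma-o(1))d$ and $\sum_bn_b\le Cd$ with probability $1-o(1)$.

A block is critical if exactly one jump remains and it belongs to one of these $s_b$ coordinates. Given the endpoints, these events are independent and have probabilities at least
$$
s_b\theta(1-\theta n_b)\ge\theta s_b-\theta^2Bn_b.
$$
By Chebyshev's inequality, at least $\gamma\theta d/2$ blocks are critical with probability $1-o(1)$.

Now compare $(Y,X_t)$ with a reference law. Under it, $Y\sim p_1$, and the entries of $X_t-Y$ are i.i.d., independent of $Y$, with mass function $\frac{1-\theta}{1+\theta}\theta^{|z|}$ on $\mathbb Z$.

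A $\operatorname{Binomial}(n,\theta)$ variable equals $z$ with probability at most $\min(1,n\theta)^z$. With either sign, its relative entropy to the reference noise is thus at most $\theta n\log\min(n,1/\theta)+3\theta$. Each coordinate makes at most $X_{0,i}+1$ jumps. By convexity, the relative entropy of $(Y,X_t)$ to the reference law is at most
$$
\theta d\,\Big(3+\mathbb E\big[(X_{0,1}+1)\log\min(X_{0,1}+1,B^7)\big]\Big)=o(\theta d\log B). \tag{6}
$$
The last step is dominated convergence, using the finite mean.

The reference posterior of $Y$ is a product over blocks. By the chain rule and superadditivity, (6) also bounds the expected sum of the relative entropies between the true and reference block posteriors.

On a critical block, at least $\min(r,1-r)B$ targets tie for the largest reference probability, so each target has reference probability at most $C/B$. If that block is not ambiguous, it contributes at least $\frac12\log(B/C)-\log2$. The expected number of such blocks is therefore $o(\theta d)$, and Markov's inequality finishes the proof. ∎

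### B.2 Product components and exact transitions

The *core* of a product distribution on a block is a set of $m$ coordinates with the largest probabilities of being nonzero, with ties broken by index.

**Lemma 6.** *Under a product distribution, let $f$ be the probability that the block is level with support different from the core. For every $w>0$,*
$$
f\le\frac B2\big(w\,\mathbb P(\text{ahead})+w^{-1}\mathbb P(\text{behind})\big).
$$

*Proof.* Let $P(S)$ be the probability of support $S$. For each level support $S$ other than the core, choose $i$ in the core but outside $S$, and $i'\in S$ outside the core. Coordinate $i$ is at least as likely to be nonzero as $i'$, so
$$
P(S)^2\le P(S\cup\{i\})\,P(S\setminus\{i'\}).
$$
Each set on the right arises from at most $B$ sets $S$. The Cauchy–Schwarz inequality gives $f\le B\sqrt{\mathbb P(\text{ahead})\,\mathbb P(\text{behind})}$, which implies the claim. ∎

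An *exit* is a jump that changes the support of a level block.

**Lemma 7.** *The process $X^\star$ makes at most $CB\theta_0^2d$ exits in expectation after time $1-\theta_0$. For $1/2\le s<t$, the probability that a given block is behind at $s$ and ahead at $t$ is at most $2B(t-s)$ times its expected number of exits in $(s,t]$.*

*Proof.* Expected exit counts depend only on the flux, so we compute them for the bridge. There each coordinate changes between zero and nonzero at most once, and does so to agree with its target. If one coordinate of a level block disagrees in this respect, so does another.

The number of exits is thus at most the number of ordered pairs of distinct coordinates in one block that are both unfinished at time $1-\theta_0$. Each pair has probability at most
$$
\theta_0^2\,\mathbb E[(X_{0,i}+1)(X_{0,i'}+1)]\le C\theta_0^2,
$$
by independence of the source coordinates. This proves the first claim.

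In the death case no block is ever ahead. In the birth case, passing from behind to ahead requires a birth followed by an exit. The flux into a state $x$ with $x_i=1$ through a birth in coordinate $i$ at time $v\ge1/2$ is
$$
v^{-1}\mathbb P(X_v=x,\ X_{0,i}=0)\le2p_v(x).
$$
There are no other births. Propagating this bound by $K^\star_{v,v'}$ and integrating over $v$ gives
$$
\mathbb E\big[\#\{\text{births in the block during }(s,v')\}\,\mathbf 1\{X^\star_{v'}=x\}\big]\le2B(v'-s)\,p_{v'}(x).
$$
Multiply by the block's exit rate at $(x,v')$, sum over $x$, and integrate over $v'\in(s,t)$. ∎

### B.3 A test that separates the two chains

**Time window.** If some partition point has $1-t_k\in[B^{-6},B^{-4}]$, call this value $\theta_0$ and consider all steps starting at or after it. This is the *short-step case*. Otherwise put $\theta_0=B^{-4}$ and consider only the step containing $[1-B^{-4},1-B^{-6}]$. This is the *long-step case*. In both cases the considered steps cover the window $[1-\theta_0,1-\theta_0/2]$. Put
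$$
W=\theta_0d/B^2\ge1,\qquad\Gamma=\gamma\theta_0d/32 .
$$

**Statistic.** We monitor pairs consisting of a considered step and a block, each with a weight $w\in[1,W]$.

- In the long-step case, every block is monitored with $w=1$.
- In the short-step case, a block that starts step $k$ level has $w=1$. One that starts behind has $w=\min\{(t_{k+1}-t_k)^{-1},W\}$. One that starts ahead is not monitored.

A monitored pair has penalty $w$ if the block ends the step ahead, $w^{-1}$ if it ends behind, and zero otherwise. Let $R$ be the total penalty.

For $\mathbf j\in\{1,\dots,J\}^L$, component $j_k$ of $K_k(\cdot\mid x_{t_k})$ assigns each block a core during step $k$. Let $F(\mathbf j)$ count the monitored pairs that end level with support different from this core. Our test is the event
$$
\min_{\mathbf j}F(\mathbf j)-2BR\ge\Gamma/8, \tag{7}
$$
which depends only on the states at the partition points.

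**Probability under the mixture kernels.** Condition on the past and on the component drawn in the current step, so that blocks are independent. For one monitored block, let $\chi$ be its contribution to $F$ and let $\psi\le W$ be its penalty. They cannot both be nonzero. By Lemma 6,
$$
\mathbb E\exp\Big(\frac{\chi-2B\psi}{2BW}\Big)\le1+\frac{\mathbb E\chi}{BW}-\frac{\mathbb E\psi}{2W}\le1 .
$$
Multiply over blocks and steps, and apply Markov's inequality to the sequence of components actually drawn. Event (7) has probability at most
$$
e^{-\Gamma/(16BW)}=e^{-\gamma B/512}=o(1).
$$

**Penalty under the exact flow.** At time $1-\theta$, the expected number of blocks that are not level is at most $C\theta d$. In the long-step case this gives $\mathbb ER\le CB^{-6}d$.

In the short-step case there are three contributions. Blocks that start level pay only after an exit. Blocks that pass from behind to ahead are controlled by Lemma 7. Blocks that stay behind pay at most $t_{k+1}-t_k+1/W$ each. Thus
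$$
\mathbb ER\le CB\theta_0^2d+CB^2\theta_0^2d+C(\theta_0+L/W)\theta_0d .
$$
Since $\theta_0\le B^{-4}$ and $L\le B^{-10}d\le B^{-4}\theta_0d$, both cases give $\mathbb ER\le CB^{-2}\theta_0d$. Let $E$ be the number of exits after time $1-\theta_0$. By Lemma 7 and Markov's inequality,
$$
2BR+2E\le\Gamma/8\quad\text{with probability }1-o(1). \tag{8}
$$

**Disagreement with the cores.** Fix $\mathbf j$. A *miss* is a forward jump in the window that takes an ambiguous block to a support other than its current core.

At most one forward jump leads to the core. With posterior probability at least $1/2$, the target of an ambiguous block is not the result of that jump, and it then requires a different forward jump. By the formulas for $\lambda^\star$ and $\mu^\star$, misses occur with total intensity at least $A_t/(2\theta)$.

By Lemma 5 and Markov's inequality, with probability $1-o(1)$ the bound $A_t\ge\gamma\theta d/4$ holds on at least half of the window. Call this event $\mathcal G$. It does not depend on $\mathbf j$, and on it the integrated intensity is at least $\Gamma$.

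For a counting process $Q$ with continuous compensator $\bar Q$, the process $\exp(-Q+(1-e^{-1})\bar Q)$ is a supermartingale. Hence the probability that $\mathcal G$ holds with at most $\Gamma/4$ misses is at most $e^{-\Gamma/4}$. Moreover,
$$
J^Le^{-\Gamma/4}\le\exp\big(B^{-10}d-\gamma B^{-6}d/128\big)=o(1).
$$
So with probability $1-o(1)$, every $\mathbf j$ has more than $\Gamma/4$ misses.

Each miss contributes a distinct pair to $F(\mathbf j)$, with two exceptions. The block may exit again in the same step, in which case we charge its next exit. In the short-step case it may also have started the step ahead, in which case we charge its last exit before the miss. All charged exits occur after $1-\theta_0$, and each is charged at most twice. Therefore $\min_{\mathbf j}F(\mathbf j)\ge\Gamma/4-2E$.

Together with (8), this shows that (7) has probability $1-o(1)$ under the exact flow, while it has probability $o(1)$ under the mixture kernels. Taking $B$ and then $d$ large gives $\mathcal E\ge1-\delta$. ∎
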